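# A sharp converse of the generalized Kantorovich conditions for conservative problems with positive polynomial nonlinearity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Newton's method; Semilocal convergence; The Newton–Kantorovich theorem; Optimal norm; Maximum principle; Conservative problem

**Abstract.** We consider Newton's method, started at zero, for the problem $x''+\sigma a_0+a_1x+\dots+a_kx^k=0$, $x(0)=x(1)=0$, and for its finite difference discretizations. The coefficients are continuous and, except possibly $a_1$, non-negative, and the linear part satisfies the maximum principle. We determine how much of the interval of solvability $0<\sigma<\sigma^*$ is guaranteed to be covered by the semilocal conditions on the $k$-th derivative of Ezquerro, González and Hernández-Verón when the norm is chosen freely. They always cover $0<\sigma<\kappa_k\sigma^*$, where $\kappa_k>0.35$ is explicit, $\kappa_2=\prod_{l\ge1}(1-2^{-l})^{2^{-l}}=0.6436\ldots$ and $\kappa_3=0.422\ldots$ Examples with variable coefficients show that no choice of norm and majorant function gives a larger constant.

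## 1. Introduction

Let $F:\Omega\subseteq X\to Y$ be a differentiable operator between Banach spaces. A semilocal convergence theorem for Newton's method,

$$x_0\in\Omega,\qquad x_n=x_{n-1}-[F'(x_{n-1})]^{-1}F(x_{n-1}),\quad n\in\mathbb N, \tag{1}$$

deduces the existence of a solution of $F(x)=0$, and the convergence of (1), from bounds on $F$ near $x_0$. Kantorovich's theorem [10] uses a bound on $F''$. Conditions on higher derivatives appear in [1,8]. Ezquerro, González and Hernández-Verón [4] give a general version, with bounds on $F''(x_0),\dots,F^{(k-1)}(x_0)$ and on $F^{(k)}$ in a ball, and apply it in the max-norm to a conservative problem with a cubic nonlinearity.

For given numerical bounds, the theorem of [4] cannot be improved, because the scalar majorant is itself an admissible operator. For a given equation, however, the bounds depend on the norm, whereas the sequence (1) does not. The reach of the theorem is therefore what it gives in the best norm. We determine this reach, in the worst case, for the conservative problems

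$$x''(t)+\sigma a_0(t)+a_1(t)x(t)+\sum_{i=2}^k a_i(t)x(t)^i=0,\qquad x(0)=x(1)=0, \tag{2}$$

and their discretizations, with $x_0=0$. We assume that $a_i\ge0$ for $i\ne1$ and that the linear part satisfies the maximum principle. The example of [4] is of this form. Non-negative solutions exist up to a critical value $\sigma^*$ of $\sigma$, and (1) converges for all $0<\sigma<\sigma^*$. Define

$$A_i=\prod_{l=1}^{\infty}(i^l-1)^{-(i-1)/i^l},\qquad \kappa_k=\max_{r>0}\Big(r-\sum_{i=2}^kA_ir^i\Big). \tag{3}$$

We prove that the conditions of order $k$ hold in a suitable norm whenever $0<\sigma<\kappa_k\sigma^*$. For each $\kappa>\kappa_k$ we also construct a problem (2), with variable coefficients, for which they fail at $\sigma=\kappa\sigma^*$ in every Banach space continuously embedded in $C[0,1]$. Thus, on this class, another criterion can improve on the best-norm version of [4] by a factor of at most $1/\kappa_k$ in $\sigma$, and this factor is exact.

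The closest earlier results that we know come from potential theory. Let $K$ be the Green operator and $y=Ka_0$. For the Dirichlet Laplacian and a single power $x^i$, Brezis and Cabré [3] prove that solvability implies $\sigma^{i-1}K(a_iy^i)\le y/(i-1)$. Kalton and Verbitsky [9] obtain such a condition for quasi-metric kernels, and Grigor'yan and Verbitsky [7] for kernels with a domination principle. Read in the norm $\sup|x|/y$, this inequality gives a converse of the above type with $1/(i-1)$ in place of $A_i$. Table 1 compares the resulting constants. The constant $1/(i-1)$ is sharp in that inequality, so a different norm is needed to go further.

**Table 1.** The constants, rounded to three decimals.

| $k$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $A_k$ | 0.388 | 0.260 | 0.198 | 0.161 |
| Fraction of $\sigma^*$ that follows from [3] | 0.250 | 0.208 | 0.202 | 0.200 |
| Optimal fraction $\kappa_k$ | 0.644 | 0.422 | 0.380 | 0.366 |

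Our main tool is an upper bound for all the iterates of $x\mapsto K(ax^p)$ in terms of a supersolution. These iterates, and a function space associated with them, are used in [9]. Lower bounds for them, involving the same finite products as ours, are given in [7, Corollary 2.8]. We obtain the upper bound by the Bellman function method (see [13]) and turn it into a norm by adapting the construction of Rota and Strang [11]. The number $\ln(1/A_2)=0.9457\ldots$ is also known as the decay rate of the probability of the most likely binary search tree [5].

Section 2 recalls the theorem of [4] and defines the best-norm threshold. Section 3 contains the converse result. In Section 4 we compute the threshold exactly when there is only one nonlinear term. In Section 5 we construct the problems that show that $\kappa_k$ is optimal.

In what follows, inequalities between functions are pointwise, $\|\cdot\|_\infty$ is the max-norm, and multilinear operators carry their usual operator norm.

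## 2. Preliminary information

We first state the result under study. It is [4, Theorem 9] for $k\ge3$, and it is due to Kantorovich [10] for $k=2$.

**Theorem 1.** *Let $F:\Omega\subseteq X\to Y$ be $k$ times continuously differentiable on an open convex set, $x_0\in\Omega$ and $f\in C^k([0,r'])$. Suppose that:*

(K₁) *$\Gamma_0=[F'(x_0)]^{-1}$ exists, $\|\Gamma_0\|\le-1/f'(0)$, $\|\Gamma_0F(x_0)\|\le -f(0)/f'(0)$ and $\|F^{(i)}(x_0)\|\le f^{(i)}(0)$ for $2\le i\le k-1$,*

(K₂) *$\|F^{(k)}(x)\|\le f^{(k)}(r)$ if $x\in\Omega$ and $\|x-x_0\|\le r\le r'$,*

(K₃) *$f'(\alpha)=0$ and $f(\alpha)\le0$ for some $\alpha\in(0,r')$, and $\Omega$ contains the closed ball with centre $x_0$ whose radius is the smallest zero $r^*$ of $f$.*

*Then (1) converges to a zero $x^*$ of $F$ and $\|x^*-x_n\|\le r^*-r_n$, where $\{r_n\}$ is Newton's sequence for $f$ with $r_0=0$.*

We treat (2) and its discretizations together. In the continuous case, $T=[0,1]$ and $D=C^2[0,1]$. In the discrete case, $T=\{0,h,\dots,1\}$ with $h=1/(m+1)$, $D$ consists of all real functions on $T$, and $x''(t)$ means $(x(t-h)-2x(t)+x(t+h))/h^2$. We write $T^\circ=T\setminus\{0,1\}$ and $Lx=-x''-a_1x$. Our standing assumptions are:

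(H₁) $a_0,\dots,a_k\in C(T)$, $a_i\ge0$ for $i\ne1$, and $a_0\not\equiv0$ on $T^\circ$,

(H₂) there is $\psi\in D$ with $\min_T\psi>0$ and $\inf_{T^\circ}L\psi>0$.

The example of [4] has $(a_0,a_1,a_2,a_3)=(3,1,2,1)$ and satisfies (H₂) with $\psi(t)=1+t(1-t)$.

In both cases $L$ has the following evident property:

$$z\in D,\quad z\le0\text{ on }T,\quad t_0\in T^\circ,\quad z(t_0)=0\quad\Longrightarrow\quad Lz(t_0)\ge0. \tag{4}$$

Suppose that $Lx\ge0$ on $T^\circ$ and $x\ge0$ at the endpoints. Then $x\ge0$, since otherwise (4) fails for $z=-x-c\psi$ with $c=\max(-x/\psi)>0$. If both hypotheses are strict, (4) applied to $-x$ gives $x>0$. We call these two facts the maximum principle. In particular, the Dirichlet problem for $L$ has a positive compact solution operator $K$ on $C(T)$.

Put $y=Ka_0$ and $P_i(z_1,\dots,z_i)=K(a_iz_1\cdots z_i)$. Then (2) becomes

$$F(x)\equiv x-\Phi(x)=0,\qquad \Phi(x)=\sigma y+\sum_{i=2}^kP_i(x,\dots,x). \tag{5}$$

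Let $\sigma^*$ be the supremum of the numbers $\sigma\ge0$ for which (5) has a non-negative solution.

**Definition 2.** A Banach space $X$ is *admissible* if it is continuously embedded in $C(T)$, contains $y$, and each $P_i:X^i\to X$ is bounded. We set

$$\sigma_X=\frac1{\|y\|}\sup_{r>0}\Big(r-\sum_{i=2}^k\|P_i\|r^i\Big),\qquad \widehat\sigma=\sup\{\sigma_X:\ X\text{ admissible}\}.$$

In the discrete case every norm is allowed. In the continuous case, examples are $C[0,1]$ and $C^2[0,1]$, with or without the boundary conditions and with any equivalent norm. The next lemma shows that $\widehat\sigma$ is the threshold of Theorem 1 in the best norm. The choice $U=-L$ covers the differential form (2).

**Lemma 3.** *Let $X$ be admissible, $\sigma>0$ and $x_0=0$.*

(a) *If (K₁)–(K₃) hold for $UF$, with some isomorphism $U:X\to Y$ and some $f$ and $\Omega$, then $\sigma\le\sigma_X$.*

(b) *If $\sigma<\sigma_X$, then (K₁)–(K₃) hold for $F:X\to X$, and $\sigma\le\sigma^*$.*

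**Proof.** (a) Here $\Gamma_0=U^{-1}$. We use (K₂) at $x=0$ in Taylor's formula for $f(\alpha)$ and divide by $-f'(0)$. With (K₁), this gives $0\ge\sigma\|y\|-\alpha+\sum_i\|P_i\|\alpha^i$.

(b) Take $f(r)=\sigma\|y\|-r+\sum_iM_ir^i$, with $M_i$ slightly larger than $\|P_i\|$. Then (K₁)–(K₃) hold with $\Omega=X$. The non-negative functions $\Phi^n(0)$ are majorized by the iterates of $r\mapsto r+f(r)$ from $0$, which increase to $r^*$. Hence they converge in $X$ to a non-negative solution. ■

We also need the standard link between solutions and supersolutions.

**Lemma 4.** (a) *If $w\in C(T)$, $w\ge0$ and $\Phi(w)\le w$, then (5) has a solution between $0$ and $w$.*

(b) *If $0<\sigma<\sigma^*$, there is $u\in D$, positive on $T$, such that*

$$\inf_{T^\circ}\Big(Lu-\sigma a_0-\sum_{i=2}^ka_iu^i\Big)>0. \tag{6}$$

*Every such $u$ satisfies $\Phi(u)<u$.*

**Proof.** (a) The sequence $\Phi^n(0)$ increases and is bounded by $w$. It converges uniformly because $K$ is compact.

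(b) Let $x\ge0$ solve the problem for some $\sigma_1>\sigma$. Put $\theta=\sigma/\sigma_1$ and $u=\theta x+\varepsilon\psi$. By convexity, $u^i\le\theta x^i+(1-\theta)^{1-i}\varepsilon^i\psi^i$. The expression in (6) is therefore at least $\varepsilon L\psi-O(\varepsilon^2)$, and a small $\varepsilon>0$ suffices. The last assertion is the maximum principle for $u-\Phi(u)$. ■

**Remark 5.** Newton's method from $x_0=0$ converges for every $0<\sigma<\sigma^*$, by the classical monotone argument [12]. Let $u$ satisfy (6) and $x^*=\lim\Phi^n(0)<u$. If $0\le x_n\le x^*$ and $x_n\le\Phi(x_n)$, then

$$\Phi'(x_n)(u-x_n)\le\Phi(u)-\Phi(x_n)<u-x_n.$$

So the positive operator $\Phi'(x_n)$ has spectral radius less than one. The Neumann series and convexity give $\Phi(x_n)\le x_{n+1}\le x^*$ and $x_{n+1}\le\Phi(x_{n+1})$. Hence $\Phi^n(0)\le x_n\le x^*$ for all $n$.

## 3. Main results

We look for a norm in which $\|\sigma y\|\le1$ and $\|P_i\|\le A_i$ for all $i$, assuming only that $\sigma<\sigma^*$. Its unit ball must contain the orbit of $\sigma y$ under the maps

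$$S_ix=K(a_ix^i)/A_i,\qquad i=2,\dots,k.$$

The essential point is that this orbit is bounded. We prove it first for a single map and then for arbitrary compositions.

### 3.1. A scalar model

Fix an integer $p\ge2$. For $g\ge1$, define

$$Q_0(g)=1,\qquad Q_j(g)=\int_1^gQ_{j-1}(s)^ps^{-p}\,ds,\qquad b_j=\max_{g\ge1}\frac{Q_j(g)}g.$$

The substitution $\theta=1-g^{1-p}$ and induction give

$$Q_j(g)=c_j(1-g^{1-p})^{e_j},\qquad e_j=\frac{p^j-1}{p-1},\qquad c_j=\prod_{l=1}^j(p^l-1)^{-p^{j-l}}. \tag{7}$$

Since $(p-1)\sum_{l\ge1}lp^{-l}=p/(p-1)$, we can also define

$$\delta_p=\frac{p^{-p/(p-1)}}{A_p}=\prod_{l\ge1}(1-p^{-l})^{(p-1)/p^l}<1.$$

**Lemma 6.** *We have $\lim_jc_j^{1/e_j}=A_p$, and $b_j\le\delta_pA_p^{e_j}$ for all $j\ge1$.*

**Proof.** The limit follows from (3) and (7). Put $n=p^j$. The maximum defining $b_j$ is attained at $\theta=1-1/n$, so that

$$b_j=c_j\,n^{-1/(p-1)}(1-1/n)^{(n-1)/(p-1)}.$$

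Moreover, (3) and (7) give

$$\ln(c_jA_p^{-e_j})=\sum_{l\ge1}p^{-l}\ln(np^l-1)-\sum_{l\ge1}p^{-l}\ln(p^l-1).$$

Consequently, $\ln(b_jA_p^{-e_j})=\Lambda(1/n)-\sum_{l\ge1}p^{-l}\ln(1-p^{-l})$, where

$$\begin{aligned}\Lambda(s)&=\frac{(1/s-1)\ln(1-s)}{p-1}+\sum_{l\ge1}p^{-l}\ln(1-sp^{-l})\\&=-\frac1{p-1}+\sum_{d\ge1}\frac{s^d}d\left(\frac1{(d+1)(p-1)}-\frac1{p^{d+1}-1}\right).\end{aligned}$$

The coefficients of the last series are positive by Bernoulli's inequality. Hence $b_jA_p^{-e_j}$ decreases with $j$. Its value at $j=1$ is $\delta_p$, because $b_1=p^{-p/(p-1)}$. ■

The next inequalities will control the interaction of different powers.

**Lemma 7.** *For integers $i,p\ge2$ with $p\ne i$,*

$$A_2^{\,i-1}\le A_i\qquad\text{and}\qquad(\delta_p\delta_i^{\,p})^i\le A_2A_i.$$

**Proof.** We keep only the first factor of $\delta_i$ and use $\ln\frac i{i-1}\ge\frac2{2i-1}$. This gives

$$\ln\frac1{\delta_i}\ge\frac{2(i-1)}{i(2i-1)}\ge\frac1{i+1}.$$

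As $\ln i\le(i-1)/\sqrt i$, it follows that $\ln(1/A_i)\le\sqrt i-\frac1{i+1}$. Also,

$$\ln(1/A_2)=\ln4+\sum_{l\ge1}2^{-l}\ln(1-2^{-l})=0.9457\ldots$$

The first inequality is trivial for $i=2$. For $i\ge3$ it follows from $\sqrt i\le0.94(i-1)$.

For the second, it is enough to show that

$$\Delta(i,p)=\frac i{p+1}+\frac{pi+1}{i+1}-\sqrt i>1.$$

If $i\le5$, then $\Delta$ increases with $p\ge2$, and

$$\Delta(2,3)>1.41,\quad\Delta(3,2)>1.01,\quad\Delta(4,2)>1.13,\quad\Delta(5,2)>1.26.$$

If $i\ge6$, the arithmetic–geometric mean inequality gives

$$\Delta(i,p)\ge\frac i{p+1}+\frac{(p+1)i}{i+1}-1-\sqrt i\ge\sqrt i\left(2\sqrt{\frac i{i+1}}-1\right)-1.$$

The right-hand side increases with $i$ and exceeds $1.08$ at $i=6$. ■

### 3.2. Bounds for the iterates

The following theorem says that no operator $L$ is worse than the scalar model.

**Theorem 8.** *Let $p\ge2$ be an integer and $0\le a\in C(T)$. Let $u,v\in D$ be positive on $T$ and equal at the endpoints, and suppose that*

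$$Lv>0,\qquad Lu\ge Lv+au^p\qquad\text{on }T^\circ.$$

*If $q_0=v$ and $q_j=K(aq_{j-1}^p)$, then $q_j\le b_ju$ for all $j\ge1$.*

**Proof.** Fix $j$, and let $\mathcal C$ be the convex cone of vectors $\xi=(\xi_0,\dots,\xi_j,\zeta)$ with $\xi_l\ge0$ and $\zeta>0$. For $g\ge1$ and $\xi\in\mathcal C$, put

$$R_0(g;\xi)=\xi_0,\qquad R_l(g;\xi)=\xi_l+\zeta^{1-p}\int_1^gR_{l-1}(s;\xi)^ps^{-p}\,ds,\qquad V(\xi)=\max_{g\ge1}\frac{R_j(g;\xi)}g.$$

The function $R_j$ is bounded in $g$, locally uniformly in $\xi$. So the maximum exists and $V$ is continuous. We use three properties.

(i) *Each $R_l(g;\cdot)$ is a polynomial in $\xi_0,\dots,\xi_j,1/\zeta$. On $\mathcal C$ it is homogeneous of degree one, non-increasing in $\zeta$, and convex.* This follows by induction on $l$. For convexity, note that $(R,\zeta)\mapsto R^p\zeta^{1-p}$ is jointly convex and non-decreasing in $R$ for $R\ge0$, $\zeta>0$.

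(ii) *$V(\xi)\ge\xi_j$, and $V(\xi^\circ)=b_j$ for $\xi^\circ=(1,0,\dots,0,1)$.* Indeed, $R_j(1;\xi)=\xi_j$ and $R_l(g;\xi^\circ)=Q_l(g)$.

(iii) *$V(\xi)/\zeta$ is non-increasing along the solutions of*

$$\dot\xi=H(\xi),\qquad H(\xi)=(0,\xi_0^p,\dots,\xi_{j-1}^p,\zeta^p).$$

To see this, take $g=\zeta(\tau)/\zeta(0)$ as the independent variable. It runs over $[1,\infty)$, and $dg=\zeta(0)^{p-1}g^p\,d\tau$. Hence $\xi_l(\tau)=R_l(g;\xi(0))$. Therefore $V(\xi(0))/\zeta(0)$ is the maximum of $\xi_j/\zeta$ on the forward trajectory of $\xi(0)$, which proves (iii).

Now put $\Xi(t)=(q_0(t),\dots,q_j(t),u(t))$, and let $M$ be the maximum of $V(\Xi)/u$ on $T$, attained at $t_0$. By (ii), it suffices to prove that $M\le b_j$. Suppose that $M>b_j$. At the endpoints $\Xi=u\,\xi^\circ$, so $t_0\in T^\circ$.

Choose $g_0$ that attains the maximum in $V(\Xi(t_0))$. Let the linear form $\ell$ be the differential of $R_j(g_0;\cdot)/g_0$ at $\Xi(t_0)$. By (i) and Euler's identity,

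$$\ell\le V\text{ on }\mathcal C,\qquad\ell(\Xi(t_0))=Mu(t_0),\qquad\ell(0,\dots,0,1)\le0. \tag{8}$$

Along the trajectory starting at $\Xi(t_0)$, property (iii) gives $R_j(g_0;\xi(\tau))/g_0\le M\zeta(\tau)$ for $\tau\ge0$, with equality at $\tau=0$. Differentiating at $\tau=0$, we obtain

$$\ell\big(H(\Xi(t_0))\big)\le Mu(t_0)^p. \tag{9}$$

By (8), the function $z=\ell(\Xi)-Mu\in D$ is non-positive and vanishes at $t_0$. So $Lz(t_0)\ge0$ by (4). On the other hand, applying $L$ to each component,

$$L\Xi=(Lv)\,\xi^\circ+aH(\Xi)+(Lu-Lv-au^p)\,(0,\dots,0,1).$$

From (ii), (8), (9) and $Lv>0$, we have at $t_0$

$$\ell(L\Xi)\le b_jLv+Mau^p<M(Lv+au^p)\le M\,Lu.$$

Thus $Lz(t_0)<0$, a contradiction. ■

We now show that no constant is lost when different powers are composed.

**Lemma 9.** *Let $\sigma>0$ and let $u>0$ satisfy (6). Every finite composition of $S_2,\dots,S_k$ maps $\sigma y$ and $A_2u$ to functions between $0$ and $u$.*

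**Proof.** For $E\subseteq\{2,\dots,k\}$, put

$$u_E=u-\sum_{i\in\{2,\dots,k\}\setminus E}K(a_iu^i).$$

Then $Lu_E>\sigma a_0\ge0$, and $u_E=u$ at the endpoints. The maximum principle gives $\sigma y<u_E\le u$. In particular $K(a_iu^i)\le u$, so that

$$0\le x\le\theta u\quad\Longrightarrow\quad0\le S_ix\le(\theta^i/A_i)\,u. \tag{10}$$

By Lemma 7, the set $\mathcal B=\{x:0\le x\le A_2u\}$ is invariant under every $S_i$. This settles the assertion for $A_2u$.

If $p\notin E$, then $Lu_{E\cup\{p\}}=Lu_E+a_pu^p\ge Lu_E+a_pu_{E\cup\{p\}}^p$. Theorem 8 and Lemma 6 give $S_p^{\,j}u_E\le A_p^{-e_j}b_ju_{E\cup\{p\}}\le\delta_pu_{E\cup\{p\}}$. By monotonicity and homogeneity, for $\theta\le1$ and $j\ge1$,

$$0\le x\le\theta u_E\quad\Longrightarrow\quad0\le S_p^{\,j}x\le\delta_p\theta^p\,u_{E\cup\{p\}}. \tag{11}$$

Write a composition as $S_{p_d}^{\,j_d}\cdots S_{p_1}^{\,j_1}$, with all $j_l\ge1$ and $p_{l+1}\ne p_l$. Let $n$ be the largest index such that $p_1,\dots,p_n$ are distinct. We start from $\sigma y\le u_\emptyset$ and apply (11) $n$ times. The image of $\sigma y$ under the first $n$ blocks is then at most $\theta_nu$, where

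$$\theta_0=1,\qquad\theta_l=\delta_{p_l}\theta_{l-1}^{\,p_l}\le\theta_{l-1}.$$

If $n=d$, we are done. Otherwise $i=p_{n+1}$ equals $p_l$ for some $l\le n-1$. With $p=p_{l+1}\ne i$, we have $\theta_n\le\theta_{l+1}\le\delta_p\delta_i^{\,p}$. By (10) and Lemma 7, the next application of $S_i$ leads into $\mathcal B$, and all later images remain there. ■

### 3.3. The converse result

A bounded invariant set produces a norm in the following way.

**Lemma 10.** *Let $W\subset C(T)$ be a bounded set of non-negative functions, one of which is strictly positive. Then*

$$\|x\|_W=\inf\Big\{\sum_l\lambda_l:\ |x|\le\sum_l\lambda_lw_l,\ \lambda_l\ge0,\ w_l\in W\Big\},$$

*where the sums are finite, is a norm equivalent to $\|\cdot\|_\infty$. If $M>0$ and $K(a_iw^i)/M\in W$ for all $w\in W$, then $\|P_i\|_W\le M$.*

**Proof.** The functional is a seminorm, and the two hypotheses on $W$ give the two inequalities of the equivalence. For $w_1,\dots,w_i\in W$, the arithmetic–geometric mean inequality gives

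$$0\le P_i(w_1,\dots,w_i)\le\frac Mi\sum_{l=1}^i\frac{K(a_iw_l^i)}M,$$

so that $\|P_i(w_1,\dots,w_i)\|_W\le M$. For general arguments, we bound their absolute values by combinations of elements of $W$ and use the positivity and multilinearity of $P_i$. ■

**Theorem 11.** *Let $k\ge2$, and suppose that problem (2), or its discretization, satisfies (H₁) and (H₂). Then*

$$\kappa_k\sigma^*\le\widehat\sigma\le\sigma^*.$$

*More precisely, for each $\sigma_1\in(0,\sigma^*)$ there is an equivalent norm on $C(T)$ in which, for every $0<\sigma\le\kappa_k\sigma_1$, the operator (5) satisfies (K₁)–(K₃) at $x_0=0$ with*

$$f(r)=\frac\sigma{\sigma_1}-r+\sum_{i=2}^kA_ir^i.$$

**Proof.** By Lemma 4, there is $u>0$ that satisfies (6) for $\sigma_1$. Let $W$ consist of $\sigma_1y$, $A_2u$ and their images under all finite compositions of the $S_i$. This set is bounded by Lemma 9. By Lemma 10, $\|y\|_W\le1/\sigma_1$ and $\|P_i\|_W\le A_i$.

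We have $F'(0)=I$ and $F^{(i)}(0)=-i!P_i$, and $F^{(k)}$ is constant. So (K₁) and (K₂) hold with $\Omega=C(T)$. The minimum of $f$ on $(0,\infty)$ is $\sigma/\sigma_1-\kappa_k\le0$, which gives (K₃). Letting $\sigma_1\to\sigma^*$, we obtain $\widehat\sigma\ge\kappa_k\sigma^*$. The other inequality is Lemma 3(b). ■

**Remark 12.** The constants satisfy $\kappa_2=1/(4A_2)=\delta_2$, and $\kappa_k>0.35$ for all $k$. Indeed, $\ln(1/A_i)$ is a weighted mean of the numbers $\ln(i^l-1)$, in which $l=1$ has weight $1-1/i$. For $i\ge4$ it is therefore at least $\ln(i-1)+\frac1i\ln(i+1)\ge\ln i$. At $r=0.56$, the terms $A_ir^i$ with $i\le5$ add up to less than $0.196$, and the others to less than $r^6/(6(1-r))<0.012$.

**Remark 13.** The norm in Theorem 11 is built from a supersolution. The theorem thus measures what the semilocal conditions can achieve, and is not a procedure for finding a solution. Its proof uses only (4) and the maximum principle, so it also applies when $L$ is any non-singular M-matrix, with no boundary nodes.

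## 4. A particular case: a single nonlinear term

When there is only one nonlinear term, the best-norm threshold of each individual problem is given by a formula of spectral radius type.

**Theorem 14.** *Suppose that (H₁) and (H₂) hold, $a_i=0$ for $2\le i<k$, and $\sigma^*<\infty$. Put*

$$q_0=y,\qquad q_j=K(a_kq_{j-1}^k),\qquad\rho=\limsup_j\|q_j\|_\infty^{1/k^j},\qquad\gamma_k=(k-1)k^{-k/(k-1)}.$$

*Then $\widehat\sigma=\gamma_k/\rho$ and*

$$\gamma_k\le\sigma^*\rho\le A_k^{1/(k-1)}. \tag{12}$$

**Proof.** Take $p=k$ in (7). In an admissible space, $\sigma_X=\gamma_k/(\|y\|\|P_k\|^{1/(k-1)})$ and $\|q_j\|\le\|P_k\|^{e_j}\|y\|^{k^j}$. The embedding in $C(T)$ gives $\rho\le\|y\|\|P_k\|^{1/(k-1)}$. Hence $\widehat\sigma\rho\le\gamma_k$.

Conversely, let $\rho_1>\rho$, and choose $\varepsilon>0$ with $\varepsilon^{k-1}\|Ka_k\|_\infty\le1$. The orbits of $y/\rho_1$ and of the constant $\varepsilon$ under $x\mapsto K(a_kx^k)$ are bounded. Lemma 10, applied to their union, gives a norm with $\|y\|\le\rho_1$ and $\|P_k\|\le1$. Thus $\widehat\sigma\ge\gamma_k/\rho_1$. Since $\widehat\sigma\le\sigma^*<\infty$, this proves $\rho>0$, the formula for $\widehat\sigma$, and the first inequality in (12).

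For $0<\sigma<\sigma^*$, Lemmas 4 and 9 show that the functions $S_k^{\,j}(\sigma y)=\sigma^{k^j}A_k^{-e_j}q_j$ are bounded. Taking $k^j$-th roots gives the second inequality. ■

For $k=2$, (12) reads $1/4\le\sigma^*\rho\le0.3883\ldots$ The conditions of [3] give $1/4\le\sigma^*\nu\le1$, with $\nu=\sup K(a_2y^2)/y$. The ratio between the two bounds therefore drops from $4$ to $1.55\ldots$ An exact characterization of $\sigma^*$ of a different kind, by duality, is due to Baras and Pierre [2]; see [6] for related pointwise conditions.

The first inequality in (12) is an equality on a mesh with one interior node. The second constant is also optimal, as we see below.

## 5. Application: an extremal conservative problem

We now construct problems (2) that reproduce the scalar model of Section 3.1 for every power at once. Each power acts on its own interval near $t=0$.

Let $N\ge3$ be an integer, $\varepsilon=1/N$ and $\lambda=1-2/N$. Put

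$$w(t)=t^\varepsilon,\qquad\mu(t)=-w''(t)=\varepsilon(1-\varepsilon)t^{\varepsilon-2},\qquad w_i=N^{3(i-k-1)},$$

and, for $i=2,\dots,k$,

$$I_i=\{t:\ w_i/N\le w(t)\le(1-1/N)w_i\},\qquad J_i=\{t:\ w_i\le w(t)\le Nw_i\}.$$

These are pairwise disjoint compact intervals in $(0,1/N]$. Choose continuous functions $\chi_0,\chi_2,\dots,\chi_k$ with values in $[0,1]$ and pairwise disjoint compact supports in $(0,1)$, such that $\chi_0=1$ on every $I_i$ and $\chi_i=1$ on $J_i$. We take

$$a_0=\chi_0\mu,\qquad a_1=0,\qquad a_i=\chi_i\mu/w^i\quad(2\le i\le k). \tag{13}$$

Assumptions (H₁) and (H₂) hold in the continuous case and on all fine meshes.

**Theorem 15.** *Let $k\ge2$. Problem (2) with coefficients (13) satisfies*

$$\sigma^*\ge1,\qquad\widehat\sigma\le\kappa_k/\lambda^2.$$

*Its discretizations on all sufficiently fine meshes satisfy $\sigma^*\ge\lambda$ and $\widehat\sigma\le\kappa_k/\lambda^3$. Consequently, $\kappa_k$ cannot be replaced by a larger constant in Theorem 11, in either the continuous or the discrete case.*

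**Proof.** *The continuous problem.* The kernel of $K$ is $G(t,s)=\min(t,s)(1-\max(t,s))$. For $\sigma=1$,

$$\Phi(w)(t)\le\int_0^1G(t,s)\mu(s)\,ds=w(t)-t\le w(t).$$

So $\sigma^*\ge1$ by Lemma 4(a). Moreover,

$$G(t,s)\mu(s)=(1-t)(1-\varepsilon)w'(s)\ge\lambda w'(s)\qquad\text{for }0<s\le t\le1/N. \tag{14}$$

Fix $i$, and use the notation of (7) with $p=i$. Let $q_0=y$ and $q_j=K(a_iq_{j-1}^i)$. Integrating (14) over $I_i$, we find $y\ge\lambda^2w_i$ on $J_i$. For $t\in J_i$, (14) also gives

$$q_j(t)\ge\lambda\int_{J_i\cap[0,t]}q_{j-1}(s)^i\,w(s)^{-i}\,w'(s)\,ds.$$

By induction, with the substitution $g=w/w_i$,

$$q_j(t)\ge\lambda^{2i^j+e_j}\,w_i\,Q_j\big(w(t)/w_i\big),\qquad t\in J_i.$$

On the subinterval $J_i'\subset J_i$ where $g\ge N/2$, we have $1-g^{1-i}\ge\lambda$. Since $i^j=(i-1)e_j+1$, formula (7) yields

$$\min_{J_i'}q_j\ge\lambda^2w_i\,\lambda^{2ie_j}c_j. \tag{15}$$

In any admissible space $X$, with embedding constant $C$,

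$$\|q_j\|_\infty\le C\|y\|\big(\|P_i\|\|y\|^{i-1}\big)^{e_j}. \tag{16}$$

We compare (15) and (16), take $e_j$-th roots and apply Lemma 6. This gives

$$\|P_i\|\|y\|^{i-1}\ge\lambda^{2i}A_i,\qquad i=2,\dots,k.$$

Substituting $r=\|y\|s$ in Definition 2, we conclude that

$$\sigma_X\le\sup_{s>0}\Big(s-\sum_{i=2}^kA_i(\lambda^2s)^i\Big)=\frac{\kappa_k}{\lambda^2}.$$

*The discrete problems.* By Lemma 4(b), some positive $u\in C^2[0,1]$ satisfies (6) with $\sigma=\lambda$. Its second differences converge uniformly to $u''$. So (6) holds on all fine meshes, and there $\sigma^*\ge\lambda$ by Lemma 4.

The discrete solution operator is $K_hz(t)=h\sum_{s\in T^\circ}G(t,s)z(s)$. By the convergence of Riemann sums, for each fixed $j$ the discrete iterate $q_j^h$ differs from $q_j$ by $o(1)$, uniformly on the mesh, as $h\to0$. For the same reason, there is $c>0$ such that $K_h(a_i\mathbf 1_{J_i'})\ge c$ at the nodes of $J_i'$ for all small $h$.

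Put $M=\lambda^{3i}A_i$, and choose $B>0$ with $cB^{i-1}\ge2M$. By (15) and Lemma 6, there is $j_0$ such that $q_{j_0}/M^{e_{j_0}}>B$ on $J_i'$. For small $h$, the function $Z_j=q_j^h/M^{e_j}$ with $j=j_0$ is then at least $B$ at the nodes of $J_i'$. Since $Z_{j+1}=K_h(a_iZ_j^i)/M$, its minimum over these nodes at least doubles at each later step.

Thus $\{Z_j\}$ is unbounded, and the discrete form of (16) forces $\|P_i\|\|y\|^{i-1}>\lambda^{3i}A_i$ in every norm. This holds for all $i=2,\dots,k$ once $h$ is small. As before, $\widehat\sigma\le\kappa_k/\lambda^3$.

The last assertion follows on letting $N\to\infty$. ■

Given $\kappa\in(\kappa_k,1)$, take $N$ large and $\sigma=\kappa\sigma^*$. Newton's method from $x_0=0$ then converges for this problem, by Remark 5. By Lemma 3(a), however, there is no admissible space and no majorant function for which (K₁)–(K₃) hold at $x_0=0$.

**Remark 16.** If $a_2,\dots,a_{k-1}$ are replaced by zero in (13), then $\sigma^*\ge1$ and (15), with $i=k$, remain valid. Hence $\sigma^*\rho\ge(\lambda^{2k}A_k)^{1/(k-1)}$, and the upper constant in (12) is optimal.

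**Remark 17.** The optimality of $\kappa_k$ concerns variable coefficients, the starting point $x_0=0$, and conditions whose order equals the degree $k$. For constant coefficients, or for conditions of lower order with a non-constant bound in (K₂), the best constant may be larger. We do not determine it here.
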